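# Theory Revision with Queries: A Dichotomy Theorem

Claude

*Autonomous unpublished manuscript*

**Abstract.** A revision algorithm is given a theory with a few errors and must repair it using membership and equivalence queries, at a cost that depends on the number of errors and hardly at all on the size of the theory. We determine when this is possible for theories built from a fixed constraint language over any finite domain, with polynomial-size CNF hypotheses. If the language has a weak near-unanimity polymorphism, then every theory with $n$ variables and $e$ errors can be revised with $O(e^2\log n)$ queries. Otherwise a single error can require $n^{\Omega(1)}$ queries, even with hypotheses of size $2^{n^{\Omega(1)}}$. This is the dividing line of the dichotomy theorem for constraint satisfaction, but here both sides are unconditional. In particular, 3-DNF cannot be revised efficiently. We also show that every monotone DNF can be revised efficiently, in polynomial time, if hypotheses may have $e$ additional terms.

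**Keywords:** theory revision, query learning, constraint satisfaction, polymorphism, dichotomy, disjunctive normal form

## 1. Introduction

Suppose that you buy a catering business, and with it a rulebook of acceptable menus. One page reads

(*Fish* → *WhiteWine*) AND ((*WhiteWine* AND *Summer*) → *Terrace*) AND NOT (*Terrace* AND *Soufflé*),

and there are five thousand more pages. In July the chef approves fish followed by a soufflé, so one of these three rules must change. Worse is the day when the chef refuses a menu that the book permits. Now a rule is missing, and nothing points to the page. You may ask the chef about particular menus, or issue a new edition and wait for a complaint. If the book has a handful of errors, you would like to finish after little more than a handful of questions.

This is *theory revision with queries*, as formulated by Goldsmith, Sloan, and Turán (2002). They gave efficient algorithms for three classes of DNF formulas, exhibited one hard formula, and closed by asking for a general understanding of when efficient revision is possible.

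We answer that question for theories assembled from a fixed finite stock of rule types. The theories that can be repaired with few queries turn out to be those for which logical inference is tractable, although the learner's computation time plays no part in the result.

### 1.1. Related work

Mooney (1995) proposed measuring a revision problem by the syntactic distance from the initial theory to the target. In the query model, Goldsmith et al. (2002) treated monotone DNF with short terms or few terms, and two-term unate DNF. Later algorithms cover read-once and Horn formulas under deletions, parities (Goldsmith et al., 2004), subclasses of Horn formulas under additions and deletions (Goldsmith & Sloan, 2005), threshold functions, and projective DNF (Sloan, Szörényi, & Turán, 2007, 2008). Each is designed for its own class, and the Horn bounds grow polynomially with the number of clauses. We know of no earlier classification theorem for revision.

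Learning a conjunction of constraints from scratch is called constraint acquisition (Bessiere et al., 2017). For every fixed language it takes only polynomially many equivalence queries, so our dividing line does not appear at that scale. Learning *quantified* formulas has been classified algebraically (Dalmau, 1999; Idziak et al., 2010; Chen & Valeriote, 2019). There the negative results need cryptographic assumptions, and Horn formulas fall on the hard side.

Our boundary is the one found for satisfiability by Schaefer (1978) on two elements, and by Bulatov (2017) and Zhuk (2020) in general. The upper bound uses the structure theory in Zhuk's (2024) second proof of that theorem. Its outer loop is the familiar simulation of the halving algorithm (Hegedüs, 1995; Hellerstein et al., 1996). Its covering argument generalizes the intersection of negative examples used for Horn formulas by Angluin, Frazier, and Pitt (1992) and Arias et al. (2006). The lower bound combines Angluin's (1990) approximate fingerprints with a way of hiding a sum that recalls Tseitin's formulas and private circuits (Ishai, Sahai, & Wagner, 2003).

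### 1.2. Overview of this paper

Goldsmith et al. (2002) require each hypothesis to be a revision of the initial formula, with no additional terms. Their hard example depends on this. The formula $\bigvee_i \bigl(y_i\wedge\bigwedge_{j\ne i}x_j\bigr)$ needs $n-1$ queries when one $y_i$ is deleted. Yet if we add the single term $x_1\cdots x_n$ to it, any counterexample reveals $i$.

At the other extreme, with unrestricted hypotheses the halving algorithm revises everything, but its hypotheses are votes among theories and are no longer sets of rules. We therefore ask that hypotheses be sets of clauses, and allow them polynomial size.

**Definition.** A constraint language is *efficiently revisable* if each of its theories on $n$ variables can be revised with a number of queries polynomial in $\log n$ and the revision distance $e$, using CNF hypotheses of size polynomial in $n$.

Our main result is Theorem 12: **a constraint language is efficiently revisable if and only if it has a weak near-unanimity polymorphism.** Section 3 gives the upper bound of $O(e^2\log n)$ queries. As in the original definition of efficiency, only queries are counted, and we do not claim polynomial running time for this algorithm.

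Section 4 turns to monotone DNF with terms of any length. We give a polynomial-time algorithm that revises $m$ terms with $O(e(e+\log n)\log m)$ queries and $e$ spare terms. The bound of Goldsmith et al. (2002), without spare terms, is $O(m^3e\log n)$.

Section 5 proves the lower bound. It holds for much larger and more expressive hypotheses than the upper bound needs, so every hypothesis class in between gives the same dichotomy. Section 6 lists open problems.

## 2. Notation

Fix a finite domain $D$ with $d=|D|\ge2$. An *instance*, or point, is an element $x\in D^n$, and $x_I$ is its restriction to a set $I$ of coordinates.

Let $\Gamma$ be a finite set of relations on $D$, of arity at most $r$. A *constraint* applies a relation of $\Gamma$ to variables, not necessarily distinct. These variables form its *scope*. A $\Gamma$-*theory* is a set of constraints, read as their conjunction. A relation is *definable* from $\Gamma$ if it can be expressed using constraints, equality, conjunction and existential quantification.

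We call $\Gamma$ a *constraint language* if it contains every singleton $\{a\}$ and every unary relation definable from it. Thus a theory may state facts and definable restrictions on the range of a variable. On $\{0,1\}$ this amounts to allowing unit clauses. Only the lower bound needs the definable unary relations. Constants in asymptotic notation may depend on $\Gamma$.

A *clause* is a disjunction of literals $x_i\in S$ with $S\subseteq D$, and a *CNF* is a conjunction of clauses. On $\{0,1\}$ these are the usual notions, and negation turns statements about CNF into statements about DNF.

### 2.1. Revision: Distance, operators

A revision operator adds or deletes one constraint. The *revision distance* from $\varphi$ to a target is the least $|\varphi\,\triangle\,\psi|$ over all $\Gamma$-theories $\psi$ defining the target. Editing a constraint, for example by deleting a literal from a clause, costs two operations. A theory has $O(n^r)$ constraints, so $\log n$ also accounts for the logarithm of its size. We state bounds for $e\ge1$.

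### 2.2. Learning model

We use the queries of Angluin (1988). The query $\mathrm{MQ}(x)$ tells whether the target accepts $x$. The query $\mathrm{EQ}(h)$ returns "Yes" if $h$ is equivalent to the target, and otherwise an arbitrary point on which they differ. The algorithm succeeds when it receives "Yes". It can then find a closest $\Gamma$-theory for the target without further queries.

### 2.3. Algebraic facts

An operation on $D$ is a *polymorphism* of $\Gamma$ if, applied coordinatewise, it preserves every relation of $\Gamma$. An operation $w$ of arity $q\ge3$ is a *weak near-unanimity* (WNU) operation if $w(x,\dots,x)=x$ and

$$w(y,x,\dots,x)=w(x,y,x,\dots,x)=\dots=w(x,\dots,x,y).$$

We consider finite algebras with one such operation. A *subuniverse* is a subset closed under $w$, and $\langle Y\rangle$ is the subuniverse generated by $Y$. A nonempty subuniverse $C$ of $B$ *absorbs* $B$ if some term operation takes values in $C$ whenever one argument, in any position, is in $B$ and the others are in $C$. If the term can be binary, $C$ is *binary absorbing*.

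Call an algebra *affine* if it embeds in a finite product of algebras $(\mathbb Z_p;\,a(x_1+\dots+x_q))$ with $p$ prime and $aq\equiv1\pmod p$. There $w$ is injective in each argument. An affine algebra has no proper absorbing subuniverse, because its subuniverses are cosets and its terms are linear combinations with coefficient sum 1.

For subuniverses $\emptyset\ne C\subsetneq B$ of an algebra $A$, Zhuk (2024, Section 2.2) defines five types of what we call a *reduction $B\to C$ in $A$*: binary absorbing, central, $\mathcal S$, PC and linear. We need only these features of the definitions.

- In the first three types, $C$ contains an absorbing subuniverse of $B$. In the first, $C$ itself is binary absorbing.
- In the last two types, $C$ is the intersection of $B$ with a block of a congruence $\sigma$ of $A$, and $B/\sigma$ has no proper binary absorbing subuniverse.
- In the linear type, $B/\sigma$ is affine (see also Zhuk, 2021, Lemma 4.1).

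Write $B\lll A$ if $B$ is reached from $A$ by a possibly empty sequence of reductions in $A$.

**Proposition 1** (Zhuk, 2024, Section 2.3).

*(a) If $B\lll A$ and $|B|>1$, then there is a reduction $B\to C$ in $A$.*

*(b) Let $f:A\to A'$ be a surjective homomorphism. If $B\lll A$, then $f(B)\lll A'$. The preimage of a reduction in $A'$ is a reduction of the same type in $A$, whose congruence, if any, is the preimage of the original one.*

*(c) Let $B\lll A$ and $E\lll A$ intersect. Then $B\cap E\lll A$. If $B\to C$ is a reduction in $A$ and $\emptyset\ne C\cap E\ne B\cap E$, then $B\cap E\to C\cap E$ is a reduction with the same type and congruence.*

*(d) Let $B_i\lll A$ and let $B_i\to C_i$ be reductions in $A$, for $i=1,\dots,s$ with $s\ge3$. Suppose that $\bigcap_iC_i=\emptyset$, but $B_j\cap\bigcap_{i\ne j}C_i\ne\emptyset$ for every $j$. Then the reductions are all binary absorbing or all linear.*

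The lower bound uses the following standard fact.

**Proposition 2** (Bulatov, Jeavons, & Krokhin, 2005; Maróti & McKenzie, 2008). *If a constraint language $\Gamma$ has no WNU polymorphism, then there are disjoint nonempty sets $D_0,D_1\subseteq D$ such that, for every $R\subseteq\{0,1\}^s$, the relation $\widehat R=\bigcup_{b\in R}D_{b_1}\times\dots\times D_{b_s}$ is definable from $\Gamma$.*

## 3. Revising theories with a WNU polymorphism

Throughout this section $\Gamma$ has a WNU polymorphism $w$ of arity $q$. The solutions of any $\Gamma$-theory then form a subuniverse of $(D;w)^n$. For a given $e$, put

$$k=\max(r,4^d),\qquad \gamma=d^{-rd^2},\qquad T=3e\,2^{rd},\qquad \varepsilon=\frac{\gamma}{8qT}.$$

Note that $1/\varepsilon=O(e)$.

### 3.1. Description of algorithm

Algorithm 1 receives the initial theory $\varphi$ and a guess $e$ for the distance. It keeps a set $\mathcal C$ of candidate theories. Let $\rho(x)$ be the fraction of candidates that reject $x$. Call $x$ *light* if $\rho(x)\le\varepsilon$, and *heavy* if $\rho(x)\ge1-\varepsilon$.

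**Algorithm 1** ReviseWithin($\varphi,e$)

```
 1: 𝒞 = all Γ-theories ψ with |φ △ ψ| ≤ e
 2: while 𝒞 ≠ ∅ do
 3:   if some point x is neither light nor heavy then
 4:     ask MQ(x)
 5:   else
 6:     h = BuildCNF(φ, 𝒞)      {accepts exactly the light points}
 7:     if (x = EQ(h)) == "Yes" then return h
 8:   end if
 9:   remove from 𝒞 the theories that misclassify x
10: end while
11: return "Failure"
```

The difficulty is in Line 6. We must show that when no membership query is useful, the light points have a short CNF. So assume that every point is light or heavy. Let $G$ be the set of light points, let $\varphi'$ consist of the constraints of $\varphi$ that hold throughout $G$, and let $F\supseteq G$ be the solution set of $\varphi'$. It remains to exclude $F\setminus G$.

**Definition.** An element $a$ of a subuniverse $S\subseteq D$ is *firm in $S$* if $\{a\}\lll S$. A point $x$ is *consistent with* $H\subseteq D^n$ if, for every set $I$ of at most $k$ coordinates, some point of $H$ agrees with $x$ on $I$.

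**Definition.** For nonempty $Y\subseteq F$, let $S_i(Y)$ be the $i$th projection of $\langle Y\rangle$, and let $\operatorname{box}(Y)=\prod_iS_i(Y)$. An *anchor* of $Y$ is a heavy point $a\in\langle Y\rangle$ such that each $a_i$ is firm in $S_i(Y)$. If there is one, $Y$ is *anchored*.

A single heavy point of $F$ forms an anchored set. To each anchored $Y$ we attach the rule

$$\theta(Y):\quad\text{if }x\in\operatorname{box}(Y),\text{ then }x\text{ is consistent with }G\cap\operatorname{box}(Y).$$

Every light point satisfies this rule. It is a conjunction of $O(n^k)$ clauses. Indeed, for each $I$ with $|I|\le k$ and each pattern $b\in D^I$ that does not occur in $G\cap\operatorname{box}(Y)$, take the clause

$$\bigvee_{i=1}^n\bigl(x_i\notin S_i(Y)\bigr)\ \vee\ \bigvee_{i\in I}(x_i\ne b_i).$$

**Algorithm 2** BuildCNF($\varphi,\mathcal C$)

```
1: h = φ′;  X = F \ G
2: while X ≠ ∅ do
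3:   Y = an inclusion-maximal anchored subset of X
4:   h = h ∧ θ(Y)
5:   remove from X the points that violate θ(Y)
6: end while
7: return h
```

### 3.2. An example

Take Horn theories, with $w(x,y,z)=x\wedge y\wedge z$. The only firm element of $\{0,1\}$ is 0, so $Y$ is anchored exactly when the coordinatewise AND of its points is heavy.

Suppose that every solution of $\varphi$ makes true either at most $\varepsilon N$ of the variables $u_1,\dots,u_N$ or all of them, and that the candidates are the theories $\varphi\wedge\bar u_i$. Then no membership query is useful. The set $X$ consists of the solutions with every $u_i$ true. It is anchored and its box has no light point, so one rule removes it. A counterexample to the resulting hypothesis leaves at most $\varepsilon N$ candidates. Section 5 arranges a similar gap in such a way that no short CNF can exploit it.

### 3.3. An agreement lemma

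A point that is consistent with a subuniverse $H$ need not belong to $H$, as linear codes show. It need not even be near $H$: the points with at most $k$ ones are closed under AND, and the all-one point is consistent with them. The next lemma shows that this second phenomenon cannot occur at firm coordinates.

**Lemma 3.** *Let $H$ be a subuniverse of $D^n$ with projections $S_1,\dots,S_n$, and let $x$ be consistent with $H$. Give nonnegative weights to those sets $I$ of at most $r$ coordinates for which $x_i$ is firm in $S_i$ for all $i\in I$. Then there is $g\in H$, with every $g_i$ firm in $S_i$, such that the sets $I$ with $g_I=x_I$ carry at least a fraction $\gamma$ of the total weight.*

**Proof:** If $x_i$ is firm, fix a chain of reductions $S_i=S_i^0\to S_i^1\to\dots\to\{x_i\}$ in $S_i$. It has fewer than $d$ steps. Otherwise let the chain consist of $S_i^0=S_i$ alone. For a vector $\lambda$ of positions in these chains, put

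$$H[\lambda]=H\cap\prod_iS_i^{\lambda_i}.$$

By Proposition 1(b), each chain pulls back to a chain of reductions in $H$. By Proposition 1(c), $H[\lambda]\lll H$ whenever $H[\lambda]$ is nonempty.

*Claim 1. If $H[\lambda]\ne\emptyset$, and $\lambda'$ is obtained from $\lambda$ by any number of nonlinear steps, then $H[\lambda']\ne\emptyset$.*

Otherwise choose a coordinatewise minimal $\mu\le\lambda'$ with $H[\mu]=\emptyset$, and let $J=\{i:\mu_i>0\}$. Since $x$ is consistent with $H$, we have $|J|>k$. By minimality, Proposition 1(d) applies to the preimages of the reductions $S_i^{\mu_i-1}\to S_i^{\mu_i}$ for $i\in J$. Some $i$ has $\mu_i>\lambda_i$, and its reduction is nonlinear. Hence all these reductions are binary absorbing.

As $|J|>4^d$, two coordinates $i,j\in J$ have the same pair of sets $(S_i^{\mu_i-1},S_i^{\mu_i})$. One binary term $t$ therefore witnesses absorption for both. By minimality there are $y,z\in H$ that meet all the requirements of $\mu$, except that $y_i$ is only known to lie in $S_i^{\mu_i-1}$, and $z_j$ in $S_j^{\mu_j-1}$. Then $t(y,z)\in H[\mu]$, a contradiction.

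*Claim 2. Let $f$ be a homomorphism from $H[\lambda]$ to an affine algebra. Let $\mu\ge\lambda$, and let $\mu'$ be obtained from $\mu$ by one step. If $H[\mu']\ne\emptyset$, then $|f(H[\mu'])|\ge|f(H[\mu])|/d$.*

Write $E=H[\mu]$ and $E'=H[\mu']$, and assume that they differ. By Proposition 1(c), $E\to E'$ is a reduction. If $E'$ contains an absorbing subuniverse of $E$, then the image of that subuniverse absorbs the affine algebra $f(E)$. Thus $f(E')=f(E)$.

Otherwise $E'$ is one of the blocks making up $E/\sigma$, and $E/\sigma$ has no proper binary absorbing subuniverse. There are at most $d$ blocks, because $\sigma$ comes from a single coordinate. For a block $K$, let $m(K)=|f(K)|$. Since $w$ is injective in each argument on $f(E)$, in the quotient $E/\sigma$ we have

$$m\bigl(w(K_1,\dots,K_q)\bigr)\ge\max_jm(K_j).$$

So the blocks maximizing $m$ form a subuniverse that absorbs $E/\sigma$ with the binary term $w(y,z,\dots,z)$. Hence $m$ is constant. The images of the blocks cover $f(E)$, and the claim follows.

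We now descend the chains in $d$ rounds, starting from $\lambda=0$. We keep $H[\lambda]$ nonempty. We also keep a family of *live* sets $I$, for each of which some point of $H[\lambda]$ agrees with $x$ on $I$. Initially all the weighted sets are live, since $k\ge r$. A round has two parts.

First, advance every coordinate until its chain ends or its next step is linear. By Claim 1, $H[\lambda]$ stays nonempty. A live set $I$ keeps its defining property, by Claim 1 applied to $\lambda$ with the coordinates of $I$ moved to the ends of their chains.

Second, let $L$ be the set of unfinished coordinates, and let $\sigma_i$ be the congruence of the next step of $i\in L$. Consider the natural homomorphism

$$f:H[\lambda]\longrightarrow\prod_{i\in L}S_i^{\lambda_i}/\sigma_i.$$

Its image $V$ is affine. For a live set $I$, let $V_I$ be the image of $\{y\in H[\lambda]:y_I=x_I\}$. This nonempty set of points is reached from $H[\lambda]$ in at most $rd$ steps, so Claim 2 gives $|V_I|\ge d^{-rd}|V|$. By averaging, there is $v\in V$ such that the live sets with $v\in V_I$ carry at least a fraction $d^{-rd}$ of the live weight. Keep only these sets, and advance by one step each $i\in L$ for which $v_i$ is the block of $x_i$.

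The new $H[\lambda]$ contains $f^{-1}(v)$, so both invariants are preserved. Moreover, every unfinished coordinate of a surviving set $I$ has advanced, because $v\in V_I$.

After $d$ rounds the live sets carry at least a fraction $d^{-rd^2}=\gamma$ of the weight, and all their coordinates are finished. Every point of $H[\lambda]$ agrees with $x$ on them. By Proposition 1(a), some $g\in H[\lambda]$ has $\{g\}\lll H$. By Proposition 1(b), each $g_i$ is firm in $S_i$. □

### 3.4. Correctness and query complexity

In Lemmas 4–7, $\mathcal C$ is any nonempty set of theories within distance $e$ of $\varphi$, and every point is light or heavy.

**Lemma 4.** *The set $G$ is a subuniverse, and every candidate has at most $3e$ constraints outside $\varphi'$.*

**Proof:** A candidate that rejects $w(g^1,\dots,g^q)$ must reject some $g^j$. If all the $g^j$ are light, then $\rho(w(g^1,\dots,g^q))\le q\varepsilon<1-\varepsilon$. This point is not heavy, so it is light.

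Each constraint in $\varphi\setminus\varphi'$ is violated by a light point, and so is absent from at least half of the candidates. A candidate omits at most $e$ constraints of $\varphi$. Double counting gives $|\varphi\setminus\varphi'|\le2e$. Finally, a candidate has at most $e$ constraints outside $\varphi$. □

We use Lemma 3 twice. The first use shows that every rule removes something.

**Lemma 5.** *If $Y$ is anchored, then some point of $Y$ violates $\theta(Y)$.*

**Proof:** Let $H=G\cap\operatorname{box}(Y)$, which is a subuniverse. The points consistent with $H$ also form a subuniverse. If they include $Y$, then they include $\langle Y\rangle$. In that case the projections of $H$ are the sets $S_i(Y)$, and an anchor $a$ of $Y$ is consistent with $H$.

For each candidate that rejects $a$, choose one of its constraints that $a$ violates, and add weight $1/|\mathcal C|$ to the scope. Lemma 3 gives $g\in H$ with $\rho(g)\ge\gamma\rho(a)\ge\gamma/2>\varepsilon$. This is impossible, since $g\in G$. □

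The second use shows that among sufficiently many anchored sets, two can be merged.

**Lemma 6.** *If $Y_1,\dots,Y_{4T}$ are anchored, then $Y_s\cup Y_t$ is anchored for some $s\ne t$.*

**Proof:** Choose anchors $a^1,\dots,a^{4T}$. They lie in $F$, since $F$ is a subuniverse. Fix a candidate $\psi$. If $\psi$ rejects $a^s$, label the index $s$ with a constraint of $\psi$ violated by $a^s$, together with the sets $S_i(Y_s)$ for $i$ in its scope. The constraint lies outside $\varphi'$, so by Lemma 4 there are at most $T$ possible labels for this $\psi$.

If $\psi$ rejects $Z$ of the anchors, then at least $Z-T$ pairs of indices have equal labels. The average of $Z$ over the candidates is at least $2T$, and there are fewer than $8T^2$ pairs. Hence some pair $s\ne t$ has equal labels for more than a fraction $1/(8T)$ of the candidates.

For each such candidate, add weight $1/|\mathcal C|$ to the scope of the constraint in the common label. For $i$ in this scope we have $S_i(Y_s)=S_i(Y_t)=S_i(Y_s\cup Y_t)$, so $a^s_i$ is firm in $S_i(Y_s\cup Y_t)$. Apply Lemma 3 to $H=\langle Y_s\cup Y_t\rangle$ and $x=a^s\in H$. We obtain $g\in H$ with all coordinates firm and $\rho(g)>\gamma/(8T)>\varepsilon$. This point is not light, so it is heavy, and it anchors $Y_s\cup Y_t$. □

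**Lemma 7.** *BuildCNF stops after at most $4Tdn$ iterations. It returns a CNF for $G$ with $O(en^{k+1})$ clauses.*

**Proof:** Let $X_s$ and $Y_s$ be the sets in Line 3 of iteration $s$. Define the *rank* of $Y_s$ as $\sum_i|S_i(Y_s)|$, a positive integer that is at most $dn$.

Suppose that $4T$ iterations have the same rank. By Lemma 6, two of them, say $s<t$, have $Y_s\cup Y_t$ anchored. This union lies in $X_s$, so maximality gives $Y_t\subseteq Y_s$. Thus $S_i(Y_t)\subseteq S_i(Y_s)$ for all $i$. The ranks are equal, so the boxes are equal, and $\theta(Y_t)=\theta(Y_s)$. But every point of $Y_t$ survived iteration $s$ and therefore satisfies $\theta(Y_s)$. This contradicts Lemma 5.

So each rank occurs fewer than $4T$ times. On termination every point of $F\setminus G$ violates a rule, while every point of $G$ satisfies all of them. Each rule has $O(n^k)$ clauses, and $\varphi'$ can be written with $O(n^r)$ clauses. □

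**Theorem 8.** *If $\Gamma$ has a WNU polymorphism, then every $\Gamma$-theory on $n$ variables can be revised with $O(e^2\log n)$ queries, where $e$ is the revision distance. The hypotheses are CNFs of size polynomial in $n$.*

**Proof:** A membership query in Algorithm 1 removes at least a fraction $\varepsilon$ of the candidates, whatever the answer. By Lemma 7, a counterexample is a light point that the target rejects or a heavy point that it accepts. It removes at least a fraction $1-\varepsilon$. There are $n^{O(e)}$ candidates at first, so a call ends after $O(\varepsilon^{-1}e\log n)=O(e^2\log n)$ queries.

Run the algorithm with guesses $1,2,4,\dots$. Once the guess reaches the true distance, a theory for the target is a candidate and is never removed, so the call succeeds. The costs form a geometric series. The hypotheses have polynomial size because $e=O(n^r)$. □

*Remark.* By Lemma 4, every hypothesis is itself preserved by $w$. For a Horn language we may take $w$ to be conjunction, and for a 2-CNF language, majority. Shortening each clause to a prime implicate then makes the hypotheses Horn formulas or 2-CNFs, respectively.

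## 4. Revising monotone DNF with spare terms

In this section terms have arbitrary length, and distance is measured as in the general model of Goldsmith et al. (2002). One operation deletes a term, deletes a variable from a term, or adds a variable to a term. We identify terms and instances with sets of variables.

Algorithm 3 keeps a set $U$ of unrefuted initial terms and a list of pairs $(s,K)$. Here $s$ is a positive instance, and $K$ is contained in every target term that $s$ contains. Counterexamples are assigned to pairs by the intersection test of Goldsmith et al. (2002). To locate the target term, we let the initial terms vote on it by the weighted majority method (Littlestone & Warmuth, 1994).

**Algorithm 3** MonoVote($\varphi$)

```
 1: U = the terms of φ;  the list is empty
 2: while (x = EQ(disjunction of U and all listed s)) ≠ "Yes" do
 3:   if x is negative then
 4:     remove from U the terms contained in x
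 5:   else
 6:     if MQ(s ∩ x) == 1 for some listed (s, K) then s = s ∩ x
 7:     else append (s, K) = (x, ∅)
 8:     loop   {on the pair just changed or appended}
 9:       give each term t of φ the weight 2^(−|t \ s| − |K \ t|)
10:       p = K ∪ {j ∈ s : terms containing j have at least half the weight}
11:       if MQ(p) == 1 then s = p and leave the loop
12:       by binary search find z and j ∈ z \ p, with p ⊂ z ⊆ s,
            such that z is positive and z \ {j} is negative
13:       s = z;  K = K ∪ {j}
14:     end loop
15:   end if
16: end while
```

**Theorem 9.** *Every monotone DNF with $m\ge2$ terms and $n$ variables can be revised in polynomial time with $O(e(e+\log n)\log m)$ queries. Each hypothesis consists of initial terms and at most $e$ other monotone terms.*

**Proof:** The target consists of unchanged initial terms and at most $e$ edited terms. Each edited term $t^*$ differs from an initial term in $e(t^*)$ variables, where $\sum e(t^*)\le e$.

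Every update preserves the stated properties of $s$ and $K$. In particular each $s$ implies the target, so a negative counterexample removes a term from $U$. Unchanged terms are never removed, so there are at most $e$ negative counterexamples.

No listed $s$ contains a term of $U$, since it is a subset of a positive counterexample. Thus it contains an edited term. The test in Line 6 ensures that no target term lies in two listed sets. Hence there are at most $e$ pairs.

Consider two consecutive executions of Line 9 for one pair. In between, one of two things happened.

- A variable $j\notin p$ joined $K$. This halves the weights of the terms not containing $j$.
- The set $s$ became $p$ and later lost a variable $j$ in Line 6. This halves the weights of the terms containing $j$. Here $j\notin K$, because $s\cap x$ was positive.

In both cases the affected terms had at least half the weight. No weight ever increases, so the total falls to at most $3/4$ of its value.

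The total starts at no more than $m$. If $t^*$ is an edited term inside the latest value of $s$, then $K\subseteq t^*\subseteq s$ has held throughout. The initial term from which $t^*$ came therefore has weight at least $2^{-e(t^*)}$. So the pair accounts for $O(e(t^*)+\log m)$ executions of Line 9, and all pairs together for $O(e\log m)$.

Each execution is followed by $O(\log n)$ membership queries. Each positive counterexample causes at least one execution, and at most $e$ queries in Line 6. The running time is clearly polynomial. □

## 5. A hard theory in every other language

We construct a theory that forces bits $u_1,\dots,u_N$ to be nearly all 0 or nearly all 1, while no small group of variables reveals which is the case.

Let $Q$ be the product of the primes up to $P$, so that $P=O(\log Q)$ by Chebyshev's estimate. Take an integer $c$ with $0<c<Q$, and put $N=Q+2c$. A *state* consists of a vector $u\in\{0,1\}^N$ and, for each prime $p\le P$, an $N\times N$ matrix over $\mathbb Z_p$. In each matrix, row $i$ must sum to $u_i$, the first column to $c$, and every other column to 0.

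Such matrices exist exactly when $\sum_iu_i\equiv c\pmod Q$. This means that $u$ has either $c$ ones or $N-c$ ones, and we call the state *sparse* or *dense* accordingly.

The *registers* of a state are the bits $u_i$, the matrix entries, and the prefix sums along rows and columns. A *line* is a row index or a column index. Every register is determined by the contents of one line, where row $i$ includes the bit $u_i$.

**Lemma 10.** *Let $C$ be a disjunction of conditions, each depending on at most $\kappa$ registers. If every sparse state satisfies $C$, then a uniformly random dense state violates $C$ with probability at most*

$$(1-\eta)^{\lfloor c/(2\kappa)\rfloor},\qquad\text{where }\eta=\Bigl(\frac{c}{2NP}\Bigr)^{\kappa}.$$

**Proof:** Let $I$ be a set of rows and $J$ a set of columns, with $|I|+|J|\le c/2$. The *view* of a state on these lines lists $u_I$ and their entries in all the matrices.

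Fix a sparse or dense $u$ and a prime $p$. Any filling of these lines with the correct line sums has exactly $p^{(N-|I|-1)(N-|J|-1)}$ completions. Indeed, the remaining submatrix has prescribed row and column sums with equal totals. So the distribution of the view, given $u$, depends only on $u_I$. This has two consequences.

1. Every view of a dense state is also a view of a sparse state, because $u_I$ extends to a vector with $c$ ones.
2. Given its view, a random dense state has $u$ uniform among the dense extensions of $u_I$.

We expose a random dense state in $\lfloor c/(2\kappa)\rfloor$ stages, adding at most $\kappa$ lines in each. At the start of a stage, choose a sparse state $g$ with the current view. It satisfies some condition of $C$, which depends on a set $Z$ of at most $\kappa$ registers. Expose the lines of these registers.

We bound the probability, given the previous view, that the random state agrees with $g$ on $Z$. While fewer than $c/2$ bits of $u$ are known, a further bit takes either value with probability at least $c/(2N)$. So the newly exposed bits agree with $g$ with probability at least $(c/(2N))^\kappa$.

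Fix any dense $u$ that agrees with $g$ on all the exposed bits. The enlarged view of $g$ is possible for this $u$. Given $u$ and the previous view, the matrices are independent and uniform on affine subspaces. The registers in $Z$ other than the bits are linear functions of the matrices, so each possible tuple of their values has probability at least $P^{-\kappa}$.

Thus each stage, whatever came before, exposes a true condition of $C$ with probability at least $\eta$. □

**Theorem 11.** *Let $\Gamma$ be a constraint language with no WNU polymorphism. For every $\ell\ge1$ there is $\delta>0$ such that, for infinitely many $n$, some $\Gamma$-theory on $n$ variables requires $n^\delta$ queries to be revised. This holds even if*

- *exactly one unary constraint is known to have been added;*
- *the algorithm is randomized and need succeed only with probability $1/2$; and*
- *a hypothesis may be a conjunction of $2^{n^\delta}$ disjunctions of arbitrary conditions, each condition on at most $\ell$ variables.*

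**Proof:** First we describe the states by a 3-CNF $\chi$. For each register $z$ over $\mathbb Z_p$, use Boolean variables $[z=a]$ and $[z\le a]$ for $0\le a<p$. Require that $[z\le a]\leftrightarrow[z\le a-1]\vee[z=a]$, where $[z\le-1]$ is false. Require also that $[z\le p-1]$ holds and that no two of the $[z=a]$ hold. Each equation $z+z'=z''$ for a prefix sum becomes the clauses

$$[z=a]\wedge[z'=b]\ \rightarrow\ [z''=a+b].$$

The conditions on complete line sums need only unit and binary clauses. The solutions of $\chi$ correspond exactly to the states, and $\chi$ has size $O(N^2P^3)$.

Now let the variables of $\chi$ range over $D$. Replace each clause $R$ by a definition of $\widehat R$ from Proposition 2, with fresh variables in place of the quantified ones. No two coordinates of such an $\widehat R$ are forced to be equal, so equalities can be removed by merging variables. Call the resulting $\Gamma$-theory $\varphi$. Each of its solutions encodes a state.

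Conversely, we give each state a *canonical* solution. Represent 0 and 1 by fixed elements of $D_0$ and $D_1$, and choose the fresh variables of each clause as a function of that clause's variables. Every coordinate of the canonical solution depends on at most three registers.

Put $\kappa=3\ell$, $\beta=1/(2\kappa+2)$ and $c=\lceil Q^{1-\beta}\rceil$. For large $P$, the theory $\varphi$ has $n\le Q^3$ variables, and

$$\eta\,\lfloor c/(2\kappa)\rfloor\ge Q^{1/2}/(\log Q)^{O(1)}.$$

Consider a hypothesis with at most $2^{Q^{1/3}}$ disjunctions. By Lemma 10 and the union bound, it either rejects a canonical sparse solution or accepts a canonical dense solution.

The possible targets are $\psi_i=\varphi\wedge(u_i\in D_0)$ for $i=1,\dots,N$. The relation $D_0$ is unary and definable, so it belongs to $\Gamma$. A sparse solution is accepted by all but $c$ of the targets, and a dense solution is rejected by all but $c$.

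The adversary answers a membership query with 1 exactly when the point is a sparse solution of $\varphi$. It answers an equivalence query with a sparse solution that the hypothesis rejects or a dense solution that it accepts. Each answer is legal for all but at most $c$ targets, and no answer is "Yes".

Choose $i$ uniformly, and let the oracles for $\psi_i$ follow the adversary whenever its answer is legal. For any fixed coin tosses of the algorithm, its first $\lfloor N/(4c)\rfloor$ queries receive the adversary's answers with probability at least $3/4$. So for some $i$ it succeeds within that many queries with probability at most $1/4$. Since $N/c=\Omega(Q^\beta)$, we may take $\delta=\beta/4$. □

Theorems 8 and 11 together give the dichotomy.

**Theorem 12.** *A constraint language over a finite domain is efficiently revisable if and only if it has a WNU polymorphism.*

By Bulatov (2017) and Zhuk (2020), these are the languages whose satisfiability problem is in P, unless P = NP. On $\{0,1\}$ they are the languages whose relations are all Horn, all dual Horn, all expressible in 2-CNF, or all affine.

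The lower bound also holds for DNF in the deletions-only model. It shows that the revision algorithm of Goldsmith et al. (2002) for monotone $k$-DNF has no counterpart for general $k$-DNF, even with subexponentially many spare terms.

**Corollary 13.** *For some $\delta>0$ and infinitely many $n$, there is a 3-DNF on $n$ variables that requires $n^\delta$ queries to be revised, even if exactly one literal is deleted and the hypotheses may be arbitrary DNFs with $2^{n^\delta}$ terms.*

**Proof:** With a new variable $y$, take the 3-DNF $\neg\chi\vee y\vee\bigvee_i(u_i\wedge y)$. Deleting $y$ from $u_i\wedge y$ gives the complement of $\chi\wedge\bar y\wedge\bar u_i$. Complement all hypotheses and answers, and use the adversary of Theorem 11 with $\varphi=\chi\wedge\bar y$ and $\ell=1$. □

## 6. Further results and open problems

Already for the empty Boolean theory, adding $e$ unit clauses gives a class of VC-dimension $\Omega(e\log(n/e))$ (Littlestone, 1988). This is a lower bound on the number of queries with any hypotheses (Maass & Turán, 1992). For $e\le\sqrt n$, Theorem 8 is therefore within a factor $O(e)$ of optimal. We do not know whether some language needs the extra factor.

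It remains to decide which efficiently revisable languages can also be revised in polynomial time. Nor have we classified the languages that can be revised with hypotheses of bounded clause length, or sets of relations that omit some of their definable unary relations.

Finally, all variables in this paper are visible in the examples. Many rule bases also have intermediate concepts that are never observed, and a classification for those would be a natural next step.
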